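# A birthday barrier for uniform SAT-sampling in sparse contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT-based fiber walks approximate exact conditional tests by combining local moves with uniform proposals from the fiber. We determine the cost of such proposals when the sampler is perfectly uniform. Consider null data from any log-linear model whose expected cell counts tend to zero and whose margins do not locate individual observations. Suppose that the expected number $\mu$ of pairs of observations in a common cell tends to infinity. Then the acceptance rate is $\exp(-((\sqrt2-1)^2+o(1))\mu)$ with high probability. For the no-three-way interaction model on $d\times d\times d$ tables, with cell probabilities $O(d^{-3})$ and sample size $d^{3/2}\ll n\ll d^2$, we also find the mixing time from the observed table. The hybrid walk needs $\exp((1-\log 2+o(1))\mu)$ SAT calls, for every set of moves fixed in advance and up to $e^{d/4}$ local steps per call. In this range it is polynomial exactly when $n=O(d^{3/2}\sqrt{\log d})$, and it is then exponentially faster than the local walk alone.

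*Keywords:* Metropolis–Hastings; Markov bases; mixing times; satisfiability.

## 1. Introduction

An exact conditional test compares an observed table with the other tables having the same margins, weighted hypergeometrically. Diaconis and Sturmfels (1998) showed how to explore this *fiber* with a Markov basis. Such bases can be out of computational reach, and their walks can be slow (Windisch, 2016).

Scharpfenecker and Windisch (2025) encode the fiber bijectively as the solution set of a Boolean formula and draw global proposals from a SAT-sampler. Their hybrid scheme alternates these proposals with local moves, and their parallel scheme uses them as starting points. They bound the bias caused by an imperfect sampler. In experiments they see faster convergence on sparse tables, including no-three-way tables, and the advantage fades as the sample grows.

We ask how far this approach can go if the sampler is exactly uniform and every call has unit cost. The answer is set by the birthday problem. With $n$ observations in $M$ equally likely cells, about $\mu=n^2/2M$ cells of a sparse table are occupied twice. Uniform proposals favour tables with more such cells, and each one halves the hypergeometric weight. The difficulty is to prove that this mismatch survives conditioning on the margins of an arbitrary model. Our results are as follows.

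- For every model and every null distribution, we prove a finite-sample inequality comparing the uniform and hypergeometric laws (Theorem 3.1). The model enters through a single overlap parameter.
- If this parameter and the expected cell counts tend to zero and $\mu\to\infty$, we obtain the exact exponents of the acceptance rate and of the number of proposals needed for one sample (Theorem 4.1).
- For no-three-way tables with cell probabilities $O(d^{-3})$ and $d^{3/2}\ll n\ll d^2$, no set of moves fixed in advance improves the latter exponent, even with $e^{d/4}$ local steps per call (Theorem 5.3). In the same range, the parallel scheme run for $e^{d/2}$ steps reports a $p$-value near one for some tables whose exact $p$-value tends to zero (Theorem 5.2).

That uniform and hypergeometric tables differ is classical (Diaconis and Efron, 1985; Barvinok, 2010). It is also known that the typical likelihood ratio governs the cost of importance sampling (Chatterjee and Diaconis, 2018) and of independence samplers (Brown, 2026). Our contribution is to compute this ratio on general fibers and to account for the local moves.

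The nearest predecessor is the enumeration of sparse two-way tables by Greenhill and McKay (2008). It determines our quantity $\Lambda(1)$, much more precisely than we do, for tables without structural zeros whose largest row sum times largest column sum is $o(n^{2/3})$. It rests on small switchings, which are not available in general: in our no-three-way regime, most observations belong to no applicable move of degree at most $d$. We instead plant extra collisions without changing the law of the margins, in the spirit of quiet planting (Krzakala and Zdeborová, 2009). Bresler, Guo, Polyanskiy and Yao (2025) found the threshold exponent $3/2$ for the related problem of recovering a random 3-uniform hypergraph from its weighted projection, also using overlaps and entropy. We know of no earlier sharp mixing estimate for SAT-based fiber walks.

Section 2 fixes the setting, Section 3 states the comparison inequality, and Section 4 derives the cost of SAT-steps. Section 5 treats the no-three-way model, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

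## 2. Log-linear models and typical fibers

Let $A$ be a nonnegative integer matrix with $M$ columns whose row span contains the all-ones vector. Structural zeros are handled by deleting columns. Let $\pi$ be a positive distribution on $[M]$ with $\log\pi$ in the row span of $A$. Draw $x_1,\dots,x_n$ independently from $\pi$, and put

$$u=\sum_{i\le n}e_{x_i},\qquad b=Au,\qquad \mathcal F=\{v\in\mathbb N^M:Av=b\},\qquad N=|\mathcal F|.$$

For a table $v$, let $Y(v)=\sum_c\log(v_c!)$ and $D(v)=|\{c:v_c\ge2\}|$. Logarithms are natural. Given $b$, the table $u$ has law $\rho\propto e^{-Y}$ on $\mathcal F$. Fisher's exact $p$-value of $w\in\mathcal F$ is $\rho(Y\ge Y(w))$.

We use the following chains.

- The *local walk* $\mathcal W$ draws a move from a symmetric distribution on a set $\mathcal M\subseteq\ker_{\mathbb Z}A$ and applies the Metropolis rule. This distribution is arbitrary but does not depend on the data.
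- A *SAT-step* $\mathcal S$ at $v$ draws $w$ uniformly from $\mathcal F$ and accepts it with probability $\min\{1,\rho(w)/\rho(v)\}$.
- The hybrid scheme $\mathrm A_\ell(\mathcal M)$ starts at $u$ and iterates $\mathcal K=\mathcal W^{\ell-1}\mathcal S$.
- The parallel scheme $\mathrm P_{\ell,k}(\mathcal M)$ starts $k$ local walks at uniform tables. It repeatedly advances a randomly selected walk by $\ell$ steps and pools the visited tables.

Let $b^{(m)}$ be the margins of the first $m$ observations, and let $\nu^{(m)}$ be the conditional law of $x_1$ given $b^{(m)}$. Since $\nu^{(m+1)}=\mathbb E[\nu^{(m)}\mid b^{(m+1)}]$, Jensen's inequality gives

$$\pi_c^2\le\mathbb E\big[(\nu_c^{(m+1)})^2\big]\le\mathbb E\big[(\nu_c^{(m)})^2\big].\tag{2.1}$$

Our three parameters are

$$\mu=\binom n2\|\pi\|_2^2,\qquad q=n\|\pi\|_\infty,\qquad \omega=\frac{n}{\|\pi\|_2^2}\sum_c\pi_c\,\mathbb E\big[(\nu_c^{(\lceil n/2\rceil)})^2\big].$$

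We call $\omega$ the *overlap*. For uniform $\pi$ and $m=\lceil n/2\rceil$, it equals $nm^{-2}\,\mathbb E\langle w,w'\rangle$, where $w,w'$ are independent hypergeometric draws from the fiber of $b^{(m)}$. It is small when two such tables share few observations.

We study sequences of instances satisfying

$$\mu\to\infty,\qquad q\to0,\qquad\omega\to0.\tag{S}$$

We write $f\ll g$ for $f=o(g)$, and "whp" for "with probability tending to one".

**Lemma 2.1.** *Fix $C,r\ge1$, and let $\|\pi\|_\infty\le C/M$ and $\sqrt M\ll n\ll M$. Assume one of the following.*

*(a) $A$ has column sums at most $r$ and at most $Cn$ rows.*

*(b) The rows of $A$ are the indicators of the blocks ("lines") of $r$ partitions of $[M]$. Every line has $\Delta$ cells, two cells share at most one line, and $\Delta(n\Delta/M)^{r-1}\to\infty$.*

*Then $n\,\mathbb E\|\nu^{(\lceil n/2\rceil)}\|_2^2\to0$, and (S) holds.*

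*Proof.* See Appendix B. ∎

Under the stated bounds on $\pi$ and $n$, case (a) covers hierarchical models with boundedly many margins, $O(n)$ margin entries and arbitrary structural zeros. Case (b) covers $d\times d$ independence for $d\ll n\ll d^2$ and the $d\times d\times d$ no-three-way model for $d^{3/2}\ll n\ll d^3$.

## 3. Collisions on a fiber

Define the following function of the margins:

$$\Lambda(\theta)=\log\sum_{v\in\mathcal F}\rho(v)e^{\theta Y(v)}.$$

Its value at one normalizes the likelihood ratio between target and proposal:

$$N\rho(v)=e^{\Lambda(1)-Y(v)}.\tag{3.1}$$

If $Y/\log2$ were Poisson with mean $\mu$ on the fiber, then $\Lambda(\theta)$ would equal $(2^\theta-1)\mu$. An upper bound of this size follows by averaging over $b$. The lower bound is the main point, because it concerns exponentially unlikely tables inside a typical fiber.

**Theorem 3.1.** *For all $A$ and $\pi$ as in Section 2, all $n\ge5$ and all $\theta\in[\frac12,1]$,*

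$$\mathbb E\,\Lambda(\theta)\ge(1-8\omega)(2^\theta-1)\mu .$$

*Under (S), $\Lambda(\theta)/\mu\to2^\theta-1$ in probability for each such $\theta$. Moreover, $D(u)/\mu\to1$ and $Y(u)/\mu\to\log2$ in probability.*

*Proof.* See Appendix A. ∎

Some condition on the overlap is necessary. If $A$ is the identity, the fiber is a point and $\Lambda(1)=Y(u)\approx\mu\log2$.

**Corollary 3.2.** *Assume (S). Fix $\lambda\in(\sqrt2,2)$ and $\eta>0$, and put $J(\lambda)=\lambda\log\lambda-\lambda+1$. Then whp the set $G=\{v\in\mathcal F:|Y(v)-\lambda\mu\log2|\le\eta\mu\}$ satisfies*

$$\rho(G)\ge e^{-(J(\lambda)+2\eta)\mu},$$

*and every table in $G$ has exact $p$-value at most $e^{-(J(\lambda)-2\eta)\mu}$.*

*Proof.* Let $2^\theta=\lambda$ and $\rho_\theta=\rho\, e^{\theta Y-\Lambda(\theta)}$. Chernoff's bound and Theorem 3.1 at $\theta$ and $\theta\pm h$, for a small fixed $h$, give $\rho_\theta(G)\to1$ in probability. The two claims then follow from

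$$\rho(G)\ge\rho_\theta(G)\,e^{\Lambda(\theta)-\theta(\lambda\log2+\eta)\mu},\qquad \rho\big(Y\ge(\lambda\log2-\eta)\mu\big)\le e^{\Lambda(\theta)-\theta(\lambda\log2-\eta)\mu}.\qquad∎$$

## 4. The cost of SAT-steps

Whatever the local moves, the stationary acceptance rate of a SAT-step is

$$\alpha=\frac1N\sum_{v,w\in\mathcal F}\min\{\rho(v),\rho(w)\}.$$

**Theorem 4.1.** *Assume (S), fix $\tau>0$, and let $T=\lceil e^{\tau\mu}\rceil$. The following limits hold in probability.*

*(i) $\mu^{-1}\log\alpha\to-(\sqrt2-1)^2$.*

*(ii) If $\tau<1-\log2$, then for any rule that returns one of $T$ uniform tables, the total variation distance between its output law and $\rho$ tends to one.*

*(iii) If $\tau>1-\log2$, then $\|\mathcal K^T(u,\cdot)-\rho\|_{\mathrm{TV}}\to0$ for every local walk and every $\ell\ge1$.*

*Proof.* (i) The standard Bhattacharyya bound gives

$$\alpha\le\frac1N\Big(\sum_v\sqrt{\rho(v)}\Big)^2=e^{2\Lambda(1/2)-\Lambda(1)},$$

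and whp the exponent is $(2\sqrt2-3+o(1))\mu$. Conversely, for $G$ as in Corollary 3.2, whp

$$\alpha\ge\frac{\rho(G)^2}{\max_{v\in G}N\rho(v)}\ge\exp\big((-2J(\lambda)+\lambda\log2-1-6\eta)\mu\big).$$

The coefficient of $\mu$ tends to $2\sqrt2-3=-(\sqrt2-1)^2$ as $\lambda\downarrow\sqrt2$ and $\eta\downarrow0$.

For the other parts, (3.1) and Theorem 3.1 show that

$$\mu^{-1}\log(N\rho(u))\to1-\log2.\tag{4.1}$$

Choose $\tau'$ strictly between $\tau$ and $1-\log2$. Put $B=e^{\tau'\mu}$, $E=\{v:N\rho(v)>B\}$ and $\delta=\rho(E)$. Then $\mathbb E\delta=\mathbb P(u\in E)$.

(ii) Here $\delta\to1$ by (4.1). Since $|E|\le N/B$, the $T$ proposals meet $E$ with probability at most $T/B\to0$.

(iii) Here $\delta\to0$. For $v,w\notin E$ we have $\mathcal S(v,w)\ge\rho(w)/B$. So a SAT-step begun outside $E$ can be implemented with a coin of success probability $(1-\delta)/B$, where success draws the next state from $\rho(\cdot\mid E^c)$. After the first success, the law of the chain stays within distance $\delta$ of $\rho$.

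For a chain started from $\rho$, Markov's inequality shows that at least $T/2$ coins are tossed with probability at least $1-2\delta$. Hence

$$\sum_v\rho(v)\|\mathcal K^T(v,\cdot)-\rho\|_{\mathrm{TV}}\le3\delta+e^{-(1-\delta)T/(2B)}\to0.\qquad∎$$

Part (iii) bounds the mixing time of the hybrid scheme without any connectivity assumption on $\mathcal M$. On some models, good local moves make this bound wasteful. We now show that on the no-three-way model it is sharp.

## 5. The no-three-way interaction model

In this section the cells are $[d]^3$, the matrix $A$ computes all two-way margins, and $\|\pi\|_\infty\le C/d^3$ for a fixed $C$. Unless stated otherwise,

$$d^{3/2}\ll n\ll d^2.\tag{5.1}$$

Then (S) holds by Lemma 2.1, and $\mu=\Theta(n^2/d^3)=o(d)$. For uniform $\pi$ we have $\mu\sim n^2/(2d^3)$.

Local moves can neither travel far nor change the number of multiply occupied cells appreciably.

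**Proposition 5.1.** *Assume (5.1), and let $v_0=u,v_1,\dots$ be any local walk.*

*(a) There is a set $\mathcal C(u)\subseteq\mathcal F$ such that $\rho(\mathcal C(u))\to0$ in probability and, whp, $v_t\in\mathcal C(u)$ for all $t\le e^{d/2}$.*

*(b) For fixed $\eta,L>0$, all large $d$ and every $t\le e^{d/2}$,*

$$\mathbb P\big(|D(v_t)-D(u)|\ge\eta\mu\big)\le e^{-L\mu}.$$

*Proof.* See Appendix C. ∎

### 5.1. The scheme $\mathrm P_{\ell,k}(\mathcal M)$

The tables visited by the parallel scheme depend on the data only through $b$. For $w\in\mathcal F$, its estimate $\hat p(w)$ is the fraction of visited tables $v$ with $Y(v)\ge Y(w)$.

**Theorem 5.2.** *Assume (5.1), and run $\mathrm P_{\ell,k}(\mathcal M)$ for a prescribed number of steps, at most $e^{d/2}$, with any $\ell$, $k$ and local walk. Whp, $\hat p(w)=1-o(1)$ simultaneously for all $w\in\mathcal F$ with $Y(w)\le1.7\mu\log2$. Whp, these include $u$ and tables whose exact $p$-value is at most $e^{-\mu/10}$.*

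*Proof.* By (3.1), a walk with uniform start has density $e^{Y(u)-\Lambda(1)}$ with respect to a walk started at $u$. The margins have the same law in both cases, and $\Lambda(1)\ge0.995\mu$ whp.

We use the moment bound of Lemma A.1 twice. First, for large $d$,

$$\mathbb E\big[e^{Y(u)};\,D(u)\le1.8\mu\big]\le0.9^{-1.8\mu}\,\mathbb E\big[e^{Y(u)}0.9^{D(u)}\big]\le0.9^{-1.8\mu}e^{(0.8+o(1))\mu}\le e^{0.99\mu}.$$

Second, $qn^{1/4}\to0$, so $\mathbb Ee^{5Y(u)/4}\le e^{2\mu}$. Hölder's inequality and Proposition 5.1(b) with $L=10$ give

$$\mathbb E\big[e^{Y(u)};\,|D(v_t)-D(u)|\ge0.1\mu\big]\le e^{8\mu/5}e^{-2\mu}\le1.$$

Thus a uniformly started walk has $D(v_t)\le1.7\mu$ with probability $o(1)$, uniformly in $t\le e^{d/2}$. The schedule is independent of the walks, so by Markov's inequality such tables form a fraction $o(1)$ of the pool whp. Since $Y\ge D\log2$, the first claim follows.

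The second claim follows from Theorem 3.1 and from Corollary 3.2 with $\lambda=1.5$ and $\eta=0.001$, because $J(1.5)>0.108$. ∎

### 5.2. The scheme $\mathrm A_\ell(\mathcal M)$

**Theorem 5.3.** *Assume (5.1), fix $\tau>0$, and let $T=\lceil e^{\tau\mu}\rceil$. For every local walk and every $1\le\ell\le e^{d/4}$, in probability,*

$$\|\mathcal K^T(u,\cdot)-\rho\|_{\mathrm{TV}}\longrightarrow\begin{cases}1,&\tau<1-\log2,\\[2pt]0,&\tau>1-\log2.\end{cases}$$

*If instead $n\ll d^{3/2}$, then $\mathcal F=\{u\}$ whp.*

*Proof.* The last statement is proved in Lemma C.2, and the case $\tau>1-\log2$ is Theorem 4.1(iii).

Let $\tau<1-\log2$, and fix $\eta>0$ with $\tau+3\eta<1-\log2$. Run a local walk $(v_t)$ from $u$. At the times $j(\ell-1)$, $1\le j\le T$, draw a uniform proposal and perform the acceptance test without acting on it. If all tests fail, this walk coincides with the hybrid chain. For large $d$, we have $T\le e^\mu$ and $T\ell\le e^{d/2}$.

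By Theorem 3.1 and Proposition 5.1(b) with $L=2$, whp $\Lambda(1)\ge(1-\eta)\mu$ and $D(v_t)\le(1+2\eta)\mu$ at all $T$ test times. A test at $v$ succeeds with probability at most $1/(N\rho(v))=e^{Y(v)-\Lambda(1)}$. Each $v_t$ has the law of $u$. By Lemma A.1, the probability that some test succeeds is therefore at most

$$o(1)+T\,e^{-(1-\eta)\mu}\,2^{(1+2\eta)\mu}\,\mathbb E\big[e^{Y(u)}2^{-D(u)}\big]\le o(1)+e^{(\tau-1+\log2+3\eta+o(1))\mu}=o(1).$$

By Proposition 5.1(a), the hybrid chain ends in $\mathcal C(u)$ whp, while $\rho(\mathcal C(u))\to0$. ∎

Table 1 collects the consequences.

| Sample size | Local walk alone | SAT calls of $\mathrm A_\ell(\mathcal M)$ |
|---|---|---|
| $n\ll d^{3/2}$ | fiber is one table | fiber is one table |
| $d^{3/2}\ll n=O(d^{3/2}\sqrt{\log d})$ | more than $e^{d/2}$ steps | $e^{(1-\log2+o(1))\mu}=d^{O(1)}$ |
| $d^{3/2}\sqrt{\log d}\ll n\ll d^2$ | more than $e^{d/2}$ steps | $e^{(1-\log2+o(1))\mu}$, superpolynomial |

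*Table 1. Mixing from a typical observed no-three-way table, for cell probabilities $O(d^{-3})$, moves fixed in advance and $\ell\le e^{d/4}$.*

## 6. Consequences and limitations

The second row of Table 1 proves a speed-up of the kind that Scharpfenecker and Windisch observed. The third row shows how soon it ceases to be polynomial. Making the sampler more uniform cannot help, since ours is already exact. Small imperfections do not help either. The proofs of Theorem 4.1(ii), Theorem 5.2 and the lower bound in Theorem 5.3 apply to any sampler whose point probabilities are at most $e^{o(\mu)}/N$.

The barrier comes from encoding each table exactly once. Weights can be represented by multiplicities of solutions (Chakraborty, Fried, Meel and Vardi, 2015). For example, encoding the ordered list of observations gives the table $v$ exactly $n!/\prod_cv_c!$ solutions. Our bounds do not apply to such encodings, and we make no claim about their solving time.

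The limit theorems concern null data and growing tables, so they do not predict running times for $d=3$ or $d=4$. Theorem 5.3 is about total variation, and a particular $p$-value may be estimated well before the chain mixes. Large moves tailored to the observed margins are not covered.

## Appendix A. Planting collisions

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod_cf_c(u_c)\le\prod_c\mathbb Ef_c(u_c)$ for nonnegative nondecreasing functions $f_c$.

**Lemma A.1.** *Fix $\theta\in[0,2]$ and $y\in[2^{-\theta},1]$. If $q\,n^{\max\{\theta-1,0\}}\to0$, then*

$$\mathbb E\big[e^{\theta Y(u)}y^{D(u)}\big]\le e^{(2^\theta y-1+o(1))\mu}.$$

*If $q\to0$ and $\mu\to\infty$, then $D(u)/\mu\to1$ and $Y(u)/\mu\to\log2$ in probability.*

*Proof.* Put $\mu_c=\binom n2\pi_c^2$. Then $\mathbb P(u_c=r)\le2\mu_cq^{r-2}/r!$ for $r\ge2$. The function $f(r)=(r!)^\theta y^{\mathbf 1[r\ge2]}$ is nondecreasing. Using $r!\le2n^{r-2}$ for $2\le r\le n$, we get

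$$\mathbb Ef(u_c)\le1+\mu_c\Big(2^\theta y-1+2\sum_{r=3}^n(r!)^{\theta-1}q^{r-2}\Big)=1+(2^\theta y-1+o(1))\mu_c,$$

uniformly in $c$. Negative association gives the first claim.

Next, $\mathbb ED(u)=(1+O(q))\mu$, and negative association gives $\operatorname{Var}D(u)\le\mathbb ED(u)$. Finally, $Y(u)-D(u)\log2$ is nonnegative. By Jensen's inequality and the case $\theta=1$, $y=\frac12$, its mean is $o(\mu)$. ∎

For the rest of this appendix, let $n\ge5$ and $\theta\in[\frac12,1]$, and put

$$a=2^\theta-1,\qquad s=\Big\lfloor\frac{n-1}4\Big\rfloor,\qquad\beta=\frac as\binom n2\le4n.$$

Rename the last $s$ observations $y_1,\dots,y_s$, and define

$$\Phi=\prod_{t=1}^s\big(1+\beta\,\mathbf 1[x_t=y_t]\big).$$

**Lemma A.2.** $\mathbb E[\Phi\mid u]\le e^{\theta Y(u)}$.

*Proof.* Given $u$, the sample is a uniformly random ordering of $n$ balls, of which $u_c$ have colour $c$. Let $m_j$ be the number of sets of $j$ disjoint monochromatic pairs of balls. Expanding $\Phi$ gives

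$$\mathbb E[\Phi\mid u]=\sum_{j=0}^sm_j\prod_{i=0}^{j-1}\frac{2\beta(s-i)}{(n-2i)(n-2i-1)}.$$

Each factor is at most $a$, because $(1-\frac{2i}n)(1-\frac{2i}{n-1})\ge1-\frac{4i}{n-1}\ge1-\frac is$. Hence

$$\mathbb E[\Phi\mid u]\le\sum_jm_ja^j=\prod_ch_{u_c},\qquad\text{where } h_0=h_1=1,\quad h_{r+1}=h_r+ar\,h_{r-1}.$$

We claim that $h_r\le(r!)^\theta$. By induction,

$$h_{r+1}\le(r!)^\theta(1+ar^{1-\theta})\le(r!)^\theta(1+ar^\theta)\le((r+1)!)^\theta.$$

The second inequality uses $\theta\ge\frac12$. The third holds because $(1+y)^\theta-y^\theta$ is nonincreasing in $y$, so its value at $1/r$ is at least $a$. ∎

The next lemma rewards a collision while preserving the laws of both colliding observations.

**Lemma A.3.** *For every distribution $\nu$ on $[M]$, there is a coupling $\Gamma_\nu$ of $\nu$ and $\pi$ with*

$$\sum_{c,c'}\Gamma_\nu(c,c')\log\frac{(1+\beta\mathbf 1[c=c'])\,\nu_c\pi_{c'}}{\Gamma_\nu(c,c')}\ \ge\ \beta\sum_c\nu_c\pi_c(1-\beta\nu_c-\beta\pi_c).$$

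*Proof.* Let $g_c=\beta\nu_c\pi_c$ if $\beta(\nu_c+\pi_c)<1$, and $g_c=0$ otherwise. Then $g_c\le\nu_c$ and $g_c<\pi_c$, so $\bar g=\sum_cg_c<1$. Define

$$\Gamma_\nu(c,c')=g_c\mathbf 1[c=c']+\frac{(\nu_c-g_c)(\pi_{c'}-g_{c'})}{1-\bar g}.$$

Its marginals are $\nu$ and $\pi$. Apply the log-sum inequality, pairing the first summand with $\beta\mathbf 1[c=c']\nu_c\pi_{c'}$ and the second with $\nu_c\pi_{c'}$. The first summand contributes zero. So the left side of the claim is at least

$$\sum_c(\nu_c-g_c)\log\frac{\nu_c}{\nu_c-g_c}+\sum_c(\pi_c-g_c)\log\frac{\pi_c}{\pi_c-g_c}+(1-\bar g)\log(1-\bar g).$$

Using $\log y\ge1-1/y$ in each term, this is at least

$$\sum_cg_c(1-\beta\pi_c)+\sum_cg_c(1-\beta\nu_c)-\bar g=\sum_cg_c(1-\beta\nu_c-\beta\pi_c).$$

The cells with $\beta(\nu_c+\pi_c)\ge1$ contribute nonpositive terms to the right side of the claim, which therefore follows. ∎

*Proof of Theorem 3.1.* Let $b'$ be the margins of $x_1,\dots,x_{n-s}$. Let $\nu_t$ be the conditional law of $x_t$ given $b',x_1,\dots,x_{t-1}$ under the original law $\mathbb P$. Define a second law $\mathbb Q$ for the sample:

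1. Draw $b'$ as under $\mathbb P$.
2. For $t=1,\dots,s$, draw $(x_t,y_t)$ from $\Gamma_{\nu_t}$.
3. Draw $x_{s+1},\dots,x_{n-s}$ from their $\mathbb P$-conditional law given $b',x_1,\dots,x_s$.

The first marginal of $\Gamma_{\nu_t}$ is $\nu_t$, which does not depend on the $y$'s. So $(x_1,\dots,x_{n-s})$ has the same law under $\mathbb Q$ and $\mathbb P$. The second marginal is always $\pi$. So under $\mathbb Q$ the $y_t$ are independent with law $\pi$, and they are independent of $b'$. It follows that *the margins $b=b'+\sum_tAe_{y_t}$ have exactly the same law under $\mathbb Q$ and $\mathbb P$.*

Consequently, the density

$$R=\frac{d\mathbb Q}{d\mathbb P}=\prod_{t=1}^s\frac{\Gamma_{\nu_t}(x_t,y_t)}{\nu_t(x_t)\pi(y_t)}$$

is also the density between the conditional laws given $b$. By Lemma A.2,

$$e^{\Lambda(\theta)}\ge\mathbb E[\Phi\mid b]\ge\mathbb E_{\mathbb Q}[\Phi/R\mid b].$$

Jensen's inequality and Lemma A.3 now give

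$$\mathbb E\Lambda(\theta)\ge\mathbb E_{\mathbb Q}\log\frac\Phi R\ge\sum_{t=1}^s\beta\sum_c\pi_c\,\mathbb E\big[\nu_t(c)\big(1-\beta\nu_t(c)-\beta\pi_c\big)\big].$$

Here $\nu_t$ has mean $\pi$ and is distributed as $\nu^{(m)}$ with $m=n-s-t+1\ge\lceil n/2\rceil$. By (2.1), both $\sum_c\pi_c\mathbb E[\nu_t(c)^2]$ and $\sum_c\pi_c^3$ are at most $\omega\|\pi\|_2^2/n$. Therefore

$$\mathbb E\Lambda(\theta)\ge s\beta\|\pi\|_2^2\,(1-2\beta\omega/n)\ge a\mu(1-8\omega).$$

Now assume (S), and let $Z=\Lambda(\theta)-\log\mathbb Ee^{\theta Y(u)}$. Since $\mathbb Ee^Z=1$, we have $\mathbb EZ\le0$ and $\mathbb EZ_+\le1$. The bound just proved and Lemma A.1 give $\log\mathbb Ee^{\theta Y(u)}=(a+o(1))\mu$ and $\mathbb EZ\ge-o(\mu)$. Hence $\mathbb E|Z|=2\mathbb EZ_+-\mathbb EZ=o(\mu)$, and $\Lambda(\theta)/\mu\to a$. The limits for $D$ and $Y$ are part of Lemma A.1. ∎

## Appendix B. Bounding the overlap

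*Proof of Lemma 2.1.* Write $m=\lceil n/2\rceil$ and $\nu=\nu^{(m)}$. Since $\|\pi\|_2^2\ge1/M$, we have $\mu\to\infty$ and $\omega\le Cn\,\mathbb E\|\nu\|_2^2$. Also $q\le Cn/M\to0$. As $\mathbb E\|\nu\|_2^2=\mathbb E\nu(x_1)$, it remains to show that $\mathbb E[m\nu(x_1)]\to0$.

Let $H$ denote entropy. We first find a number $B$ with

$$B/m\to\infty,\qquad\mathbb E|\operatorname{supp}\nu|\le B,\qquad H(b^{(m)})/m\le\log(M/B)+O(1).$$

In case (a), take $B=M$. There are at most $2^{rm+Cn}$ possible margins.

In case (b), put $\bar p=\min\{1,m\Delta/M\}$ and $B=m+M(C\bar p)^r$. The hypotheses give $M\bar p^r/m\to\infty$, so $B=\Theta(M\bar p^r)$. A cell in the support of $\nu$ is either occupied, or its $r$ lines contain $r$ distinct observations. This bounds the expected support by $B$. Counting margins gives

$$H(b^{(m)})\le r\log\binom{M/\Delta+m}{m}\le rm\log(2e/\bar p),$$

as required.

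By subadditivity of entropy and exchangeability,

$$H(x_1\mid b^{(m)})\ge H(x_1)-H(b^{(m)})/m\ge\log B-O(1).$$

Fix $\eta>0$ and let $\delta=\mathbb P(m\nu(x_1)>\eta)$. At most $m/\eta$ cells have $m\nu_c>\eta$. Split according to whether $x_1$ is one of them, and use $\log y\le\log B+y/B$ for $y=|\operatorname{supp}\nu|$. This gives

$$H(x_1\mid b^{(m)})\le\log2+\delta\log(m/\eta)+(1-\delta)\log B+1.$$

Thus $\delta\log(\eta B/m)\le O(1)$, and $m\nu(x_1)\to0$ in probability.

Finally, let $w$ be the table of the first $m$ observations, so that $m\nu_c=\mathbb E[w_c\mid b^{(m)}]$. Then

$$\mathbb E\big[(m\nu(x_1))^2\big]=\frac1m\sum_c\mathbb E\big[(m\nu_c)^3\big]\le\frac1m\sum_c\mathbb E[w_c^3]\le1+3q+q^2.$$

So $m\nu(x_1)$ is uniformly integrable, and its mean tends to zero. ∎

## Appendix C. Local moves on no-three-way tables

Put $p=n/d^2$. We compute probabilities for uniform $\pi$ first. For general $\pi$, an event determined by $K$ specified observations is at most $C^K$ times as likely.

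A *Graver element* is a nonzero $z\in\ker_{\mathbb Z}A$ that is not a sum of two nonzero sign-compatible kernel elements. Every kernel element is a sign-compatible sum of Graver elements. The *degree* of $z$ is $\|z^-\|_1=\|z^+\|_1$. If $z\neq0$, its degree is at least four: every line meeting the support meets it at least twice, so the support has at least eight cells.

A set $I\subseteq[n]$ is a *trade* if $\sum_{i\in I}e_{x_i}=z^-$ for a Graver element $z$. It is *small* if $|I|\le d$.

We count trades through the standard representation of Latin bitrades by surfaces (see Cavenagh, 2008). Take one white triangle for each $i\in I$ and equally many unlabelled black triangles, all with corners of types $1,2,3$. A *shape* on $I$ is a connected closed surface obtained by gluing white sides to black sides, respecting types. It is orientable. It is *tight* if no two white triangles have the same three vertices.

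The sample *fits* a shape if, at every vertex of type $j$, the incident white triangles carry observations with the same $j$-th coordinate. For uniform $\pi$, a shape with $k$ white triangles and $V$ vertices is fitted with probability $d^{V-3k}$. Given that it is fitted, the vertex labels are independent and uniform on $[d]$. A singleton has one shape, which is always fitted.

**Lemma C.1.** *Every trade fits a tight shape.*

*Proof.* Let the black triangles be the units of $z^+$. Since $Az=0$, there are bijections $\phi_{12},\phi_{13},\phi_{23}$ from white to black triangles that preserve the indicated coordinates. Glue along them. Each component defines a nonzero kernel element sign-compatible with $z$, so there is only one component.

The vertices are the cycles of $\phi_{12}^{-1}\phi_{13}$, $\phi_{23}^{-1}\phi_{12}$ and $\phi_{13}^{-1}\phi_{23}$. Choose the bijections to maximize the number of vertices. Suppose that $i\ne i'$ share their vertices of types 1 and 2. Then $\phi_{12}\circ(i\,i')$ is also admissible. It splits one cycle in each of the first two permutations and leaves the third unchanged, contradicting maximality. ∎

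**Lemma C.2.** *For uniform $\pi$, let $t_k$ be the expected number of fitted shapes on $k$-subsets of $[n]$. There is an absolute constant $C_1$ with*

$$t_k\le d^2\big(C_1\,n(d+k)/d^3\big)^k.$$

*In particular, $t_k\le d^2(2C_1p)^k$ for $k\le d$. Moreover, if $\|\pi\|_\infty\le C/d^3$ and $n\ll d^{3/2}$, then $\mathcal F=\{u\}$ whp.*

*Proof.* Unfold a shape along a spanning tree of its dual graph, rooted at a white triangle. The result is a polygon with $2m$ sides, where $m=k+1$. The tree is specified by listing, for each triangle, the sides that lead to children. So there are at most $8^{2k}k!$ labelled unfoldings. The shape is recovered by pairing the sides of the polygon.

The formula of Harer and Zagier (1986) states that the sum of $d^V$ over all orientable gluings of a $2m$-gon is

$$(2m-1)!!\sum_{j=0}^m2^j\binom mj\binom d{j+1}.$$

By $(2m-1)!!\le2^mm!$, $\binom d{j+1}\le d\binom dj$ and Vandermonde's identity, this is at most $d\,4^m(d+m)^m$. Hence

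$$t_k\le\binom nk\,k!\,64^k\,d^{-3k}\,d\,\big(4(d+k+1)\big)^{k+1},$$

which gives the bound, since $d+k+1\le\min\{2(d+k),3^kd\}$.

If $\mathcal F\ne\{u\}$, there is a trade of some size $4\le k\le n$. With $C_2=2CC_1$, the expected number of trades is at most

$$d^2\sum_{4\le k\le d}(C_2p)^k+d^2\sum_{k>d}(C_2n^2/d^3)^k.$$

This tends to zero when $n\ll d^{3/2}$, because $d^2p^4=(n^2/d^3)^2$. ∎

From now on assume (5.1), so that $p\to0$ and $\mu=\Theta(dp^2)$. Let $\mathcal C(u)$ be the set of $v\in\mathcal F$ for which $v-u$ is a sign-compatible sum, possibly empty, of Graver elements of degree at most $d$. The negative parts of the summands add up to $(v-u)^-\le u$. They are therefore realized by disjoint small trades.

**Lemma C.3.** *For large $d$, with probability at least $1-2e^{-d/2}$, the local walk stays in $\mathcal C(u)$ up to time $e^{d/2}$.*

*Proof.* Put $k_0=d/\log d$. A fixed move of degree $k>k_0$ is applicable to $u$ with probability at most $q^k\le d^{-k}\le e^{-d}$. Each $v_t$ has the law of $u$ and is independent of the next proposed move. So with probability at least $1-e^{-d/2}$, no such move is made up to time $e^{d/2}$.

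Let $\mathcal E$ be the event that every family of at most $2k_0$ disjoint small trades has total size at most $d/2$. By Lemma C.2, $\sum_{k\le d}C^kt_ke^{10k}\le d^2$ for large $d$. Disjoint index sets are trades independently, so Markov's inequality gives

$$\mathbb P(\mathcal E^c)\le e^{-5d}\sum_{j\le2k_0}\frac{d^{2j}}{j!}\le e^{1-d}.$$

It remains to show that, on $\mathcal E$, a move $z$ of degree at most $k_0$ cannot leave $\mathcal C(u)$. Let $v=u+\sum_jz_j\in\mathcal C(u)$ and $v+z\ge0$. For each cell $c$, select up to $|z(c)|$ summands whose sign at $c$ is opposite to that of $z(c)$, taking as many as possible. At most $2k_0$ summands are selected. Let $z'$ be $z$ plus the selected summands. On $\mathcal E$, its degree is at most $k_0+d/2\le d$.

We claim that $z'$ is sign-compatible with every unselected summand. Suppose such a summand is positive at $c$, so that all summands are nonnegative there. If $z(c)\ge0$, then $z'(c)\ge0$. If $z(c)<0$, then at least $|z(c)|$ summands positive at $c$ were selected, and again $z'(c)\ge0$. The negative case is symmetric. Decomposing $z'$ into Graver elements now shows that $v+z\in\mathcal C(u)$. ∎

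**Lemma C.4.** *For fixed $\eta,L>0$ and large $d$,*

$$\mathbb P\big(D(v)\le D(u)-\eta\mu\text{ for some }v\in\mathcal C(u)\big)\le e^{-L\mu}.$$

*Proof.* A *block* is a subset of $[n]$ of size at most $d$, together with a shape on it. A *knot* is one of the following:

- one block of size at least four with a tight shape, together with a marked pair of its indices;
- $j\ge2$ disjoint blocks, at least one of size at least four, together with $j-1$ marked pairs of indices that join the blocks into a tree.

The size of a knot is its total number of indices. A knot *occurs* if all its shapes are fitted and $x_i=x_{i'}$ for every marked pair $\{i,i'\}$.

Suppose that $v$ is as in the statement. Take as blocks the trades realizing $v-u$, with tight shapes, and the remaining indices as singletons. At least $\eta\mu$ cells have $u_c\ge2>v_c$. In each of them choose two observations, one of which lies in a trade, and join their blocks by an edge or a loop. Every component containing an edge or loop supports an occurring knot on all its blocks. So there is a family of disjoint occurring knots of total size at least $\eta\mu$.

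Put $\gamma=(L+1)/\eta$, and let $\Sigma$ be the sum over all knots of $e^{\gamma\cdot\text{size}}$ times the probability of occurrence. Disjoint knots occur independently. By Markov's inequality, the probability of such a family is at most $e^{\Sigma-\gamma\eta\mu}$. It therefore suffices to show that $\Sigma=o(\mu)$.

Take $\pi$ uniform and condition on the shapes being fitted. In a knot of the first kind, tightness makes the marked pair coincide with probability at most $1/d$. In a knot of the second kind, the blocks are independent and each observation is uniform. Removing leaves one at a time shows that all marked pairs coincide with probability $d^{-3(j-1)}$.

For block sizes $k_1,\dots,k_j$ with sum $K$, there are at most $K^{j-1}\prod_ik_i$ choices of marked pairs. Indeed, after rooting the tree, each other block chooses one of its own indices and one index of its parent. The blocks are unordered, and $K^{j-1}/j!\le e^K$. Put

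$$s_r=\sum_{k=r}^dk\,t_k\,(Ce^{\gamma+1})^k=O(d^2p^r)\qquad(r=1,4).$$

Then, for general $\pi$,

$$\Sigma\le\frac1d\sum_{k=4}^dk^2t_k(Ce^\gamma)^k+\sum_{j\ge2}j\,d^{-3(j-1)}s_4\,s_1^{j-1}=O(dp^4)+O(dp^5)=o(\mu).\qquad∎$$

*Proof of Proposition 5.1.* (a) In view of Lemma C.3, we only need to bound $\rho(\mathcal C(u))$. The expected number of observations lying in a small trade is at most

$$\sum_{k=4}^dkC^kt_k=O(d^2p^4)=o(n).$$

So whp every $v\in\mathcal C(u)$ has $\langle u,v\rangle\ge\sum_c\min\{u_c,v_c\}\ge n/2$. On the other hand, let $u'$ be drawn from $\rho$, independently of $u$ given $b$. By (2.1) and Lemma 2.1,

$$\mathbb E\langle u,u'\rangle=n^2\,\mathbb E\|\nu^{(n)}\|_2^2=o(n).$$

Markov's inequality gives $\mathbb E\rho(\mathcal C(u))=\mathbb P(u'\in\mathcal C(u))\to0$.

(b) By reversibility, $(u,v_t)$ and $(v_t,u)$ have the same law. Lemma C.3, and Lemma C.4 with $L+1$ in place of $L$, therefore give

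$$\mathbb P\big(|D(v_t)-D(u)|\ge\eta\mu\big)\le4e^{-d/2}+2e^{-(L+1)\mu}.$$

This is at most $e^{-L\mu}$ for large $d$, because $\mu\to\infty$ and $\mu=o(d)$. ∎
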